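# Incentivizing Exploration under Information Gap with a Single Confidence Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit incentivized exploration in linear bandits, where a myopic user predicts rewards from features hidden from the system. The main theorem of Wang et al. (2021) says that suitable payments make this user follow an optimistic strategy, with regret and total compensation $O(d_v\sqrt T\log T)$. We give a simpler, self-contained proof. A one-line comparison of ridge losses places the user's estimate in the system's own confidence set. One inequality then bounds both the regret and the payment needed. The proof also shows that classical LinUCB can be incentivized, which was left open. The constants printed in the original theorem need a correction: we give a counterexample for every horizon, and prove bounds that match the printed ones up to a factor $1+o(1)$.

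## 1 Introduction

A bandit learner normally chooses its own arms. A recommender system leaves that choice to its users, who take whatever currently looks best. To learn about the other arms, the system can pay users to try them (Frazier et al., 2014; Wang and Huang, 2018). The right payment is easy to compute when the system knows the user's reward estimates.

Wang et al. (2021) introduced a linear bandit model in which it does not. The user's features are an unknown linear image of the system's $d_v$-dimensional features, a situation they call an *information gap*. Their main result (their Theorems 2 and 3, with Lemma 3) is that regret and compensation of order $d_v\sqrt T\log T$ remain achievable. Their proof builds a confidence ellipsoid for each party, compares the two by Schur complements, and connects the two estimates through the true parameter.

In this paper, we prove the result for the same algorithm and assumptions using only the system's ellipsoid. The key observation is that the user's estimate fits the data at least as well as the true parameter does. A confidence set defined by goodness of fit therefore contains both. The usual optimism inequality, applied to the true parameter, bounds the regret. Applied to the user's estimate, it shows that the payment is sufficient. The regret bound now fails with probability at most $\delta$ instead of $3\delta$, and the doubled exploration bonus of Wang et al. turns out to be unnecessary.

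We prove the two standard bandit lemmas that we need. The only probabilistic result we quote is Ville's inequality.

## 2 Problem Definition

**Notations and assumptions.** The model is that of Wang et al. (2021). In round $t$ the user pulls an arm $a_t$ from a set $\mathcal A_t$, which may depend on the past. The system describes arm $a$ by $\mathbf v_a\in\mathbb R^{d_v}$, with $\|\mathbf v_a\|\le1$, and the user describes it by $\mathbf x_a\in\mathbb R^{d_x}$. We write $d=d_v$ and $\|\mathbf u\|_A^2=\mathbf u^\top A\mathbf u$.

**Assumption 1 (Information gap).** A matrix $P$, unknown to the system and of operator norm at most $1$, satisfies $\mathbf x_a=P\mathbf v_a$ for all arms $a$.

The norm condition is the normalization made in Section 2 of their paper. Arms with equal $\mathbf v_a$ are treated as one arm, and maxima over $\mathcal A_t$ are assumed to be attained.

**Reward mapping.** Arm $a$ has mean reward $\mathbf x_a^\top\theta_x^*=\mathbf v_a^\top\theta_v^*$, where $\|\theta_x^*\|\le1$ and $\theta_v^*=P^\top\theta_x^*$. Both parties see $r_t=\mathbf v_{a_t}^\top\theta_v^*+\eta_t$. Let $\mathcal F_t$ be the history up to and including the choice of $a_t$. The noise is $R$-sub-Gaussian for some $R>0$, meaning that $\mathbb E[e^{z\eta_t}\mid\mathcal F_t]\le e^{R^2z^2/2}$ for all real $z$.

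Fix $\lambda>0$. The estimates $\hat\theta_{v,t}$ and $\hat\theta_{x,t}$ minimize the ridge losses

$$
L_{v,t}(\theta)=\lambda\|\theta\|^2+\sum_{s<t}(r_s-\mathbf v_{a_s}^\top\theta)^2,\qquad
L_{x,t}(u)=\lambda\|u\|^2+\sum_{s<t}(r_s-\mathbf x_{a_s}^\top u)^2 .
$$

Let $A_t=\lambda I+\sum_{s<t}\mathbf v_{a_s}\mathbf v_{a_s}^\top$. Expanding the quadratic $L_{v,t}$ at its minimizer gives

$$
L_{v,t}(\theta)=\min L_{v,t}+\|\theta-\hat\theta_{v,t}\|_{A_t}^2. \tag{1}
$$

Since $\operatorname{tr}A_{t+1}\le\lambda d+t$, the AM–GM inequality for the eigenvalues gives

$$
\log\det(A_{t+1}/\lambda)\le D_t:=d\log\Big(1+\frac{t}{\lambda d}\Big). \tag{2}
$$

**Objective.** The system announces payments $c_{a,t}\ge0$. The user then pulls an arm maximizing $\mathbf x_a^\top\hat\theta_{x,t}+c_{a,t}$. We want to bound the regret and the total compensation,

$$
R(T)=\sum_{t=1}^T\max_{a\in\mathcal A_t}(\mathbf v_a-\mathbf v_{a_t})^\top\theta_v^*,\qquad C(T)=\sum_{t=1}^Tc_{a_t,t}.
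$$

Our bounds on $C(T)$ hold on every sample path, and hence also in expectation.

## 3 Method

We first show that the payments of Wang et al. are sufficient under information gap. We then comment on the case without a gap and compare the two proofs.

### 3.1 Incentivized exploration under information gap

Fix $\delta\in(0,1)$ and let

$$
w_t(a)=\|\mathbf v_a\|_{A_t^{-1}},\qquad \alpha_t=R\sqrt{d\log\frac{1+t/\lambda}{\delta}}+\sqrt\lambda .
$$

The product $\alpha_tw_t(a)$ is the confidence width that Wang et al. denote by $\mathit{CB}_{v,t}(\mathbf v_a)$.

> **Algorithm 1: Incentivized LinUCB with multiplier $\kappa$.** In each round $t$:
>
> 1. Select $b_t\in\arg\max_{a\in\mathcal A_t}\ \mathbf v_a^\top\hat\theta_{v,t}+\kappa\alpha_tw_t(a)$.
> 2. Offer $c_{b_t,t}=2\kappa\alpha_tw_t(b_t)$ for arm $b_t$, and nothing for the other arms.
> 3. Observe the user's arm $a_t$ and the reward $r_t$, and update the estimate.

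The algorithm of Wang et al. is the case $\kappa=2$. With $\kappa=1$, step 1 is classical LinUCB.

The user's prediction for arm $a$ is $\mathbf x_a^\top\hat\theta_{x,t}=\mathbf v_a^\top P^\top\hat\theta_{x,t}$. In the system's coordinates, the user's estimate is therefore $P^\top\hat\theta_{x,t}$. The next lemma is all that we need to know about it. Put

$$
N_t=\sum_{s<t}\eta_s^2,\qquad \Theta_t=\{\theta\in\mathbb R^d: L_{v,t}(\theta)\le N_t+\lambda\}.
$$

This set is used only in the analysis.

**Lemma 1.** *Both $\theta_v^*$ and $P^\top\hat\theta_{x,t}$ belong to $\Theta_t$.*

*Proof.* For $u=\theta_x^*$ and for $u=\hat\theta_{x,t}$,

$$
L_{v,t}(P^\top u)\le L_{x,t}(u)\le L_{x,t}(\theta_x^*)\le N_t+\lambda .
$$

The first inequality holds because the residuals agree and $\|P^\top u\|\le\|u\|$. The second holds because $\hat\theta_{x,t}$ minimizes $L_{x,t}$, and the third because $\|\theta_x^*\|\le1$. ∎

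By (1), $\Theta_t$ is an ellipsoid centered at $\hat\theta_{v,t}$. We bound its radius by the method of mixtures, in the form used by Flynn et al. (2023) and Kirschner et al. (2025). It relies on Ville's inequality (Ville, 1939): with probability at least $1-\delta$, a nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times. Define $\rho_t>0$ by

$$
\rho_t^2=\lambda+R^2\big(D_t+2\log(1/\delta)\big).
$$

Since $\alpha_t^2>\lambda+R^2\big(D_t+d\log(1/\delta)\big)$, we have

$$
\rho_t<\sqrt2\,\alpha_t\ \text{ for every } d,\qquad \rho_t<\alpha_t\ \text{ for } d\ge2. \tag{3}
$$

**Lemma 2.** *With probability at least $1-\delta$, we have $\|\theta-\hat\theta_{v,t}\|_{A_t}\le\rho_t$ for all $t\ge1$ and all $\theta\in\Theta_t$.*

*Proof.* For any $\mathcal F_s$-measurable $z$, the sub-Gaussian condition gives

$$
\mathbb E\Big[\exp\frac{\eta_s^2-(\eta_s-z)^2}{2R^2}\,\Big|\,\mathcal F_s\Big]
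=e^{-z^2/(2R^2)}\,\mathbb E\big[e^{z\eta_s/R^2}\mid\mathcal F_s\big]\le1. \tag{4}
$$

Fix $\theta\in\mathbb R^d$ and take $z=\mathbf v_{a_s}^\top(\theta-\theta_v^*)$, so that $\eta_s-z=r_s-\mathbf v_{a_s}^\top\theta$. The product of the exponentials in (4) over $s<t$ is a nonnegative supermartingale started at $1$. By Tonelli's theorem, so is its average over $\theta\sim\mathcal N(0,\frac{R^2}{\lambda}I)$. By (1), this average is the Gaussian integral

$$
\Big(\frac{\lambda}{2\pi R^2}\Big)^{d/2}\int\exp\frac{N_t-L_{v,t}(\theta)}{2R^2}\,d\theta
=\det(A_t/\lambda)^{-1/2}\exp\frac{N_t-\min L_{v,t}}{2R^2}.
$$

Ville's inequality and (2) show that, with probability at least $1-\delta$, we have $N_t+\lambda-\min L_{v,t}\le\rho_t^2$ for all $t$. The claim follows from (1). ∎

One inequality now controls both the user's choice and the regret.

**Lemma 3.** *Suppose $\rho_t<\kappa\alpha_t$. On the event of Lemma 2, the user pulls $a_t=b_t$, and the regret in round $t$ is at most $(\kappa\alpha_t+\rho_t)\,w_t(a_t)$.*

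*Proof.* Let $b=b_t$, let $a\ne b$ be another available arm, and let $\theta\in\Theta_t$. By Cauchy–Schwarz and then the choice of $b$,

$$
\begin{aligned}
(\mathbf v_a-\mathbf v_b)^\top\theta
&\le(\mathbf v_a-\mathbf v_b)^\top\hat\theta_{v,t}+\rho_t\big(w_t(a)+w_t(b)\big)\\
&\le(\kappa\alpha_t+\rho_t)\,w_t(b)-(\kappa\alpha_t-\rho_t)\,w_t(a).
\end{aligned} \tag{5}
$$

The last expression is strictly less than $2\kappa\alpha_tw_t(b)=c_{b,t}$, because $\rho_t<\kappa\alpha_t$ and the widths $w_t(a),w_t(b)$ are not both zero.

Lemma 1 allows two choices of $\theta$. With $\theta=P^\top\hat\theta_{x,t}$, the user's estimated advantage of $a$ over $b$ is less than the payment, so the user pulls $b$. With $\theta=\theta_v^*$, inequality (5) gives the regret bound. ∎

### 3.2 Incentivized exploration without information gap

When the two parties share their features, Wang et al. take $\kappa=1$ and pay exactly $\max_a(\mathbf v_a-\mathbf v_{b_t})^\top\hat\theta_{v,t}$, with ties resolved in favor of $b_t$. As they observe, the choice of $b_t$ bounds this amount by $\alpha_tw_t(b_t)$. In our picture, the user's estimate is then the center of $\Theta_t$. An information gap only moves it to another point of the same set.

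**Discussion.** The original proof under information gap has five steps:

1. Apply the confidence theorem of Abbasi-Yadkori et al. (2011) to each party and take a union bound.
2. Prove $P^\top A_{x,t}^{-1}P\preceq A_t^{-1}$, where $A_{x,t}$ is the user's regularized Gram matrix, using a block matrix and both of its Schur complements.
3. Compare the two parties' predictions through the true means, and deduce that the payment suffices.
4. Bound the regret of each round by a separate optimism argument.
5. Sum the widths.

Here step 1 is needed for the system alone. Steps 2 and 3 are replaced by the single line of Lemma 1, which makes the sufficiency of the payment a second instance of step 4. The user's Gram matrix, confidence radius and dimension play no role. Lemma 2 above and Lemma 4 below prove the two standard tools that the original argument cites.

## 4 Analysis

We first sum the widths to obtain the main theorem. We then compare its constants with those printed by Wang et al.

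### 4.1 Regret and compensation upper bound

Write $w_t=w_t(a_t)$. The following is a form of the elliptical potential lemma (Dani et al., 2008; Abbasi-Yadkori et al., 2011) that holds for every $\lambda>0$.

**Lemma 4.** *For every sequence of arms,*

$$
\sum_{t=1}^Tw_t\le W_T:=\min\Big\{\sqrt{(1+1/\lambda)\,TD_T},\ \ \sqrt{TD_T}+D_T/\sqrt\lambda\Big\}.
$$

*Proof.* The rank-one update gives $\det A_{t+1}=(1+w_t^2)\det A_t$. Hence, by (2),

$$
\sum_{t=1}^T\frac{w_t^2}{1+w_t^2}\le\sum_{t=1}^T\log(1+w_t^2)\le D_T. \tag{6}
$$

By Cauchy–Schwarz, $S=\sum_tw_t$ satisfies $S^2\le D_T\sum_t(1+w_t^2)$. Using $w_t^2\le1/\lambda$ gives the first bound. Using $w_t^2\le w_t/\sqrt\lambda$ gives $S^2\le TD_T+SD_T/\sqrt\lambda$, which implies the second. ∎

**Theorem 1 (Main theorem).** *Run the algorithm of Wang et al., that is, Algorithm 1 with $\kappa=2$. On every sample path and for all $T$,*

$$
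C(T)\le4\alpha_TW_T .
$$

*With probability at least $1-\delta$, the user pulls the selected arm in every round and, for all $T$,*

$$
R(T)\le(2\alpha_T+\rho_T)\,W_T .
$$

*The regret bound is at most $3\alpha_TW_T$ if $d_v\ge2$, and at most $(2+\sqrt2)\alpha_TW_T$ if $d_v=1$. For fixed $R,\lambda,\delta$, both bounds are $O(d_v\sqrt T\log T)$.*

*Proof.* Only $b_t$ carries a payment, so the amount paid in round $t$ is at most $2\kappa\alpha_tw_t$, whichever arm is pulled. By (3), Lemma 3 applies in every round on the event of Lemma 2. Both $\alpha_t$ and $\rho_t$ increase with $t$, so summing with Lemma 4 gives the two bounds. ∎

The theorem also holds in the noiseless case $R=0$. There $N_t=0$ and $\rho_t=\alpha_t=\sqrt\lambda$, and Lemma 2 is immediate from (1).

In their Section 3.1, Wang et al. leave open whether classical LinUCB can be incentivized under information gap. By the second inequality in (3), the proof above applies unchanged with $\kappa=1$.

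**Corollary 1 (Classical LinUCB).** *Let $d_v\ge2$ and $\kappa=1$. Then $C(T)\le2\alpha_TW_T$ on every sample path. With probability at least $1-\delta$, the user follows LinUCB in every round and $R(T)\le2\alpha_TW_T$ for all $T$.*

### 4.2 Constants in the upper bound

Let

$$
B_k(T)=\Big(kR\sqrt{d\log\tfrac{1+T/\lambda}{\delta}}+\sqrt\lambda\Big)\sqrt{Td\log(\lambda+T/d)} .
$$

Wang et al. state that $R(T)\le B_2(T)$ with probability at least $1-3\delta$, and that $C(T)\le B_4(T)$ with probability at least $1-2\delta$. These expressions have order $d\sqrt T\log T$, as in their introduction; the text following their theorems writes $d\sqrt{T\log T}$. Neither inequality holds exactly as printed.

**Example.** Fix $T\ge1$ and $\delta<1/3$. Let $d_x=d_v=T+1$, $P=I$ and $\lambda=1$. In the standard basis, take $\theta_x^*=\mathbf e_d$ and $\mathcal A_t=\{\mathbf e_t,\ 0.95\,\mathbf e_d\}$.

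By induction, the arms pulled before round $t$ are $\mathbf e_1,\dots,\mathbf e_{t-1}$. Both available arms then have estimated reward $0$, and their widths are $1$ and $0.95$. So $\mathbf e_t$ is selected, paid for and pulled. Thus $R(T)=0.95\,T$ and $C(T)\ge4T$ on every sample path. On the other hand, $T/d\ge1/2$ gives

$$
\lim_{R\to0}B_k(T)=\sqrt{Td\log(1+T/d)}\le T\sqrt{2\log(3/2)}<0.91\,T .
$$

Both printed bounds therefore fail for small $R>0$.

The discrepancy comes from three slips in the original calculation, none of which affects the rate:

- The factors $2$ and $4$ are not applied to $\sqrt\lambda$.
- The potential lemma is quoted as $\sum_tw_t^2\le d\log(\lambda+T/d)$, whereas it gives $2D_T$ for $\lambda\ge1$.
- The regret calculation drops the prediction error of the pulled arm.

Repairing these steps directly gives $R(T)\le3\alpha_T\sqrt{2TD_T}$ and $C(T)\le4\alpha_T\sqrt{2TD_T}$ for $\lambda\ge1$ and $d\ge2$. Theorem 1 implies both, with higher probability.

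The printed leading constants are nevertheless valid. For compensation, this is already contained in Theorem 1. For regret, it requires a bound on the dropped term, which the original argument does not provide. The following supplement gives one and is not used elsewhere in the paper.

**Theorem 2.** *For $\kappa=2$, with probability at least $1-2\delta$ and for all $T$,*

$$
R(T)\le2\alpha_TW_T+2\rho_T\sqrt{(1+1/\lambda)\,T}.
$$

The proof is in Appendix A. As $T\to\infty$ with the other parameters fixed and $R>0$, we have $\alpha_TW_T\sim Rd\sqrt T\log T$ and $B_k(T)\sim kRd\sqrt T\log T$. The last term of Theorem 2 is of lower order. Hence

$$
R(T)\le(1+o(1))\,B_2(T),\qquad C(T)\le(1+o(1))\,B_4(T),
$$

the first with probability at least $1-2\delta$ and the second on every sample path.

## 5 Related Work

One line of work on incentivized exploration steers users by controlling what they learn about the past (Kremer et al., 2014; Mansour et al., 2015). Sellke (2023) treats linear contexts in that model. A second line uses payments (Frazier et al., 2014; Wang and Huang, 2018). Within it, Kannan et al. (2017) pay confidence widths to a myopic agent whose estimates are hidden, in a two-armed problem. The closest work is Wang et al. (2021), to whom the model, the algorithm and the main theorem are due. Our comparisons and corrections refer to their arXiv version; we have not checked them against the later conference version (Wang et al., 2023). We know of no other proof of the theorem.

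Our tools are known. Comparing the loss of an estimator with that of the true parameter is the "basic inequality" of least squares (see van de Geer, 2000). The method of mixtures goes back to Robbins and Siegmund (1970), and Abbasi-Yadkori et al. (2011) applied it to linear bandits. Lemma 2, including its radius and the view of confidence sets as sublevel sets of a loss, follows Flynn et al. (2023) and Kirschner et al. (2025). Inequality (5) is the usual optimism argument, and Carpentier et al. (2020) discuss variants of Lemma 4. Our contribution is the observation that the hidden estimate lies in the system's sublevel set, so that the incentive problem needs no separate analysis.

## 6 Conclusions and Future Work

We gave a proof of the regret and compensation bounds of Wang et al. in which one set contains both the true parameter and the user's estimate. This removes the comparison of the two parties' confidence intervals and shows that classical LinUCB can be incentivized. Lemma 3 applies to any user whose predictions come from a point of $\Theta_t$, so a natural next step is to ask which other learning rules stay in a comparable set. We have not addressed the compensation lower bound of Wang et al., or their question about a gap-independent version of it.

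## A Proof Details

The argument below converts a bound on the loss of online ridge regression into a bound on its prediction errors, an idea used by Abbasi-Yadkori et al. (2012). The identity in (8) is known (Zhdanov and Vovk, 2009), and we include its derivation.

*Proof of Theorem 2.* Let $\varepsilon_t=\mathbf v_{a_t}^\top(\hat\theta_{v,t}-\theta_v^*)$ and $p_t=1/(1+w_t^2)$. Both are $\mathcal F_t$-measurable. On the event of Lemma 2 we have $a_t=b_t$, and every $a\in\mathcal A_t$ satisfies

$$
\mathbf v_a^\top\theta_v^*\le\mathbf v_a^\top\hat\theta_{v,t}+2\alpha_tw_t(a)\le\mathbf v_{a_t}^\top\hat\theta_{v,t}+2\alpha_tw_t .
$$

Hence, by Lemma 4,

$$
R(T)\le2\alpha_TW_T+\sum_{t=1}^T\varepsilon_t. \tag{7}
$$

It remains to bound the last sum. Substituting $\theta=\hat\theta_{v,t}+h$ in (1) gives

$$
\min L_{v,t+1}-\min L_{v,t}=\min_h\big\{\|h\|_{A_t}^2+(\eta_t-\varepsilon_t-\mathbf v_{a_t}^\top h)^2\big\}=p_t(\eta_t-\varepsilon_t)^2,
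$$

where the minimum is attained at $h=p_t(\eta_t-\varepsilon_t)A_t^{-1}\mathbf v_{a_t}$. Summing over $t$ and using Lemma 1,

$$
\sum_{t=1}^Tp_t(\eta_t-\varepsilon_t)^2=\min L_{v,T+1}\le N_{T+1}+\lambda. \tag{8}
$$

Next, average (4) in round $t$ over $z\sim\mathcal N(\varepsilon_t/2,\ R^2w_t^2)$. This yields

$$
\mathbb E\Big[\sqrt{p_t}\,\exp\frac{\eta_t^2-p_t(\eta_t-\varepsilon_t/2)^2}{2R^2}\,\Big|\,\mathcal F_t\Big]\le1 .
$$

Apply Ville's inequality to the product of these factors, and note that $\sum_{t\le T}\log(1/p_t)\le D_T$ by (6). With probability at least $1-\delta$, for all $T$,

$$
\sum_{t=1}^Tp_t(\eta_t-\varepsilon_t/2)^2\ge N_{T+1}+\lambda-\rho_T^2. \tag{9}
$$

Multiply the identity $\varepsilon_t^2=2\eta_t^2+2(\eta_t-\varepsilon_t)^2-4(\eta_t-\varepsilon_t/2)^2$ by $p_t$ and sum. By $p_t\le1$, (8) and (9),

$$
\sum_{t=1}^Tp_t\varepsilon_t^2\le2N_{T+1}+2(N_{T+1}+\lambda)-4(N_{T+1}+\lambda-\rho_T^2)\le4\rho_T^2 .
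$$

Since $1/p_t\le1+1/\lambda$, Cauchy–Schwarz gives $\sum_{t\le T}\varepsilon_t\le2\rho_T\sqrt{(1+1/\lambda)T}$. Substituting this in (7) and taking a union bound over the two events completes the proof. ∎
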